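# Quantitative rank deficiency of random matrices for every corank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $n\times n$ matrix whose entries are independent copies of a fixed non-constant subgaussian random variable $\xi$, and let $q_\xi$ be the mass of the largest atom of $\xi$. We prove that for every $\varepsilon>0$, all large $n$, all $1\le k\le n$ and all $t\ge0$,
$$\mathbb P\big(s_{n-k+1}(A)\le tk/\sqrt n\big)\le (Ct)^{k^2}+(q_\xi+\varepsilon)^{kn},$$
where $C$ depends only on $\xi$ and $\varepsilon$. For Bernoulli($p$) entries with $p\le1/2$ and $k=o(n)$, we obtain the exact exponential rate of this probability at $t=e^{-xn/k}$ for every $x>0$.

## 1. Introduction

Let $A$ be an $n\times n$ matrix with independent Bernoulli($p$) entries, $p\le 1/2$, and singular values $s_1(A)\ge\dots\ge s_n(A)$. For $p=1/2$, Kahn, Komlós and Szemerédi [9] showed that $A$ is singular with exponentially small probability. The geometric method of Rudelson and Vershynin [16] extended such bounds to the lower tail of $s_n(A)$. Tikhomirov [21] then found the sharp rate:
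$$\mathbb P\big(s_n(A)\le t/\sqrt n\big)\le Ct+(1-p+\varepsilon)^n. \tag{1.1}$$
Precise singularity asymptotics for uniform discrete entries were recently obtained by Hu, Song and Wu [6].

Now consider larger corank. Zero columns give $\mathbb P(\operatorname{corank}A\ge k)\ge(1-p)^{kn}$, and Vu [22] conjectured that this rate is correct for $p=1/2$. Jain, Sah and Sawhney [8] proved
$$\mathbb P(\operatorname{corank}A\ge k)\le(1-p+\varepsilon)^{kn} \tag{1.2}$$
for fixed $k$. Song and Wang [18] extended (1.2) to $k\le c\sqrt{\log n}$. The weaker bound $e^{-ckn}$ is due to Rudelson [15] for subgaussian entries and $k\le c\sqrt n$. For all $k$, it was proved by Hunter, Kwan, Sauermann and Sawhney [7] for random signs, and by Polavarapu [13] for general independent entries.

The quantitative form of the corank problem concerns $s_{n-k+1}(A)$. For Gaussian matrices, Szarek [20] proved that $\mathbb P(s_{n-k+1}\le tk/\sqrt n)\le(Ct)^{k^2}$, with a matching lower bound for small $t$. For centered subgaussian entries, Nguyen [12] obtained the bound $(Ct)^{\gamma k^2}+e^{-cn}$ for any $\gamma<1$ and $C\le k\le cn$. Dai, Su and Wang [2] obtained $(Ct)^{\gamma k^2}+e^{-ckn}$ for $\gamma<1/2$ and $\log n\le k\le c\sqrt n$.

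Our main result extends (1.1) to every singular value. It has the Gaussian main term, and its remainder has the base of (1.2). We call $\xi$ subgaussian if $\mathbb Ee^{c\xi^2}<\infty$ for some $c>0$; it need not be centered. Put $q_\xi=\sup_a\mathbb P(\xi=a)$.

**Theorem 1.1.** *Let $\xi$ be a non-constant subgaussian real random variable and let $\varepsilon>0$. There are $C$ and $n_0$, depending only on the law of $\xi$ and on $\varepsilon$, with the following property. If $n\ge n_0$ and $A$ is an $n\times n$ matrix of independent copies of $\xi$, then for all $1\le k\le n$ and $t\ge0$,*
$$\mathbb P\Big(s_{n-k+1}(A)\le\frac{tk}{\sqrt n}\Big)\le(Ct)^{k^2}+(q_\xi+\varepsilon)^{kn}.$$

**Remark 1.2.** For Bernoulli($p$) entries with $p\le 1/2$, the case $t=0$ is (1.2) for all $1\le k\le n$. The same rate holds for the larger event that $k$ singular values are at most $c(1-p)^{n/k}k/\sqrt n$. The base $q_\xi$ is optimal when $\mathbb P(\xi=0)=q_\xi$, by considering $k$ zero columns. It is also optimal when $\xi$ is uniform on a finite set and $k<n$, by considering $k+1$ equal columns. For other laws we do not claim optimality.

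The two terms locate a transition in the large deviation rate.

**Corollary 1.3.** *Let $\xi$ be as above, let $1\le k=o(n)$, and fix $x>0$. Assume that $q_\xi\le e^{-x}$, or that $\mathbb P(\xi=0)=q_\xi$, or that $\xi$ is uniform on a finite set. Then*
$$\lim_{n\to\infty}\frac1{kn}\log\mathbb P\Big(s_{n-k+1}(A)\le e^{-xn/k}\frac k{\sqrt n}\Big)=-\min\{x,\log(1/q_\xi)\}.$$

### 1.1. Proof strategy and main innovations

For $k\le cn$ we follow [16, 12] and reduce the problem to a small ball estimate for the projection of a column onto the kernel of an $(n-k)\times n$ matrix. That estimate is needed until the probability is about $q_\xi^n$. A kernel direction can obstruct it by being compressible or by having arithmetic structure. Each compressible direction costs about $q_\xi^n$ in probability, and each arithmetic direction costs much more.

The main new tool is an inversion of randomness for systems of up to $cn$ vectors, with exceptional probability $e^{-cn^2}$. Song and Wang point to the absence of a multidimensional estimate as the reason for their restriction on $k$. We keep Tikhomirov's threshold and his successive averaging over random coefficients [21]. We measure progress in $L^r$ and control each averaging step by the Riesz rearrangement inequality. High moments are used for a related one-dimensional purpose in [6].

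For $k\ge cn$ a different argument is needed. Given one corner of a nearly low-rank matrix, the opposite corner is approximately a bilinear function of the two remaining blocks. We prove a central limit theorem which shows that this function cannot concentrate near the atoms of $\xi$ on large product sets.

**Organization of this paper.** Sections 2 and 3 contain notation and preliminaries. Sections 4 and 5 treat compressible and incompressible kernel vectors, and Section 6 treats $k$ proportional to $n$. The main results are proved in Section 7. The two key propositions are proved in the appendices.

## 2. Notation

We write $|x|$ for the Euclidean norm, and $\|W\|$ and $\|W\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms. The submatrix of rows indexed by $I$ is $W_I$. A *frame* is a matrix with orthonormal columns. Put $\mathcal L(Y,s)=\sup_y\mathbb P(|Y-y|\le s)$. Events defined by an existential quantifier may be measured by outer probability.

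Fix $q\in(q_\xi,1)$ and $\eta\in(0,1/10)$, and put
$$N=q^{-(1-5\eta)n}.$$
Constants $c,C$ may depend on $\xi,q,\eta$, and $n$ is always large. The vector $X\in\mathbb R^n$ and the $(n-k)\times n$ matrix $B$ have independent entries distributed as $\xi$.

Choose $K\ge1$ so that $\mathbb P(\xi_1^2+\dots+\xi_m^2>K^2m)\le q^{2m}$ for all $m$, where the $\xi_i$ are independent copies of $\xi$. A matrix is *bounded* if its Hilbert–Schmidt norm is at most $Kn$. Each of $A$ and $B$ is bounded except with probability $q^{2n^2}$.

After rescaling $\xi$, we may assume that $|\xi_1-\xi_2|\in[1/2,1]$ with positive probability. Let $\bar\xi$ be $|\xi_1-\xi_2|$ conditioned on this event. Following the randomized least common denominator of [11], put
$$d_I(w)=\big(\mathbb E\operatorname{dist}(\bar\xi w_I,\mathbb Z^I)^2\big)^{1/2},\qquad w\in\mathbb R^n,\ I\subset[n].$$
This function is $1$-Lipschitz. Since $|\mathbb Ee^{2\pi \mathrm i\xi s}|^2\le1-8\,\mathbb E\operatorname{dist}((\xi_1-\xi_2)s,\mathbb Z)^2$, we have
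$$\prod_{i\in I}|\mathbb Ee^{2\pi \mathrm i\xi w_i}|\le e^{-c\,d_I(w)^2}. \tag{2.1}$$

Let $\varphi(y)=e^{-\pi|y|^2}$. For a matrix $W$ put $\Delta(W)=\det(\mathrm{Id}+W^\top W)^{1/2}$. If $W$ has $n$ rows, also put
$$\Phi(W)=\sup_y\mathbb E\varphi(W^\top X-y).$$
Both quantities equal $1$ if $W$ has no columns. Both are unchanged under right multiplication by an orthogonal matrix, and deleting columns does not decrease $\Phi$.

## 3. Preliminaries

**Lemma 3.1.** *If $R$ is invertible, then $\Phi(WR)\le\Delta(R^{-1})\Phi(W)$.*

*Proof.* Let $S=(RR^\top)^{-1}$, and let $g$ be the probability density proportional to $e^{-\pi y^\top S^{-1}y}$. Then
$$\varphi(R^\top y)\le e^{-\pi y^\top(\mathrm{Id}+S)^{-1}y}=\Delta(R^{-1})(\varphi*g)(y).$$
Take expectations. ∎

The next lemma adapts the amplification argument of Song and Wang [18, Section 4].

**Lemma 3.2.** *There is $\rho>0$, independent of the dimension, such that $\mathcal L(PX,\rho\sqrt d)\le q^d$ for every orthogonal projection $P$ of rank $d$. In particular, $\mathcal L(\xi,\rho)\le q$.*

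*Proof.* We use [17, Corollary 1.4]: if $Y$ has independent coordinates with $\mathcal L(Y_i,s)\le b$, then $\mathcal L(PY,s\sqrt d)\le(C_0b)^d$ for an absolute constant $C_0$.

Choose $m$ with $C_0q_\xi^m<q^m$. Choose $b_1,\dots,b_m$ linearly independent over the countable field generated by the atoms of $\xi$. Every atom of $\sum b_i\xi_i$ then has mass at most $q_\xi^m$, so $\mathcal L(\sum b_i\xi_i,s)\le q^m/C_0$ for some $s>0$. Let $Y=\sum b_iX^{(i)}$, where the $X^{(i)}$ are independent copies of $X$, and let $\rho=s/\sum|b_i|$. Then
$$\mathcal L(PX,\rho\sqrt d)^m\le\mathcal L(PY,s\sqrt d)\le q^{md}.\qquad∎$$

We use volumes in place of nets.

**Lemma 3.3.** *Let $1\le l\le n$ and $\phi\ge q^{2n}$. Let $\mathcal W$ be a set of $n\times l$ matrices on which $\Phi\le\phi$. Suppose that a Borel set $\mathcal W^+$ contains $W+H$ whenever*
$$W\in\mathcal W,\qquad\|H\|\le1/2,\qquad\Phi(W+H)\ge e^{-l}(\Phi(W)-q^{2n}).$$
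*Then*
$$\mathbb P(B\text{ is bounded and }BW=0\text{ for some }W\in\mathcal W)\le(C\sqrt n)^{nl}\operatorname{vol}(\mathcal W^+)\,\phi^{n-k}.$$

*Proof.* Fix a bounded $B$ and $W\in\mathcal W$ with $BW=0$. Let $H$ have independent centered Gaussian entries of standard deviation $1/(40K\sqrt n)$, and put $W'=W+H$. By Markov's inequality, each of the following fails with probability at most $0.1$:
$$\|H\|\le1/2,\qquad\|BW'\|_{\rm HS}^2\le nl,\qquad\mathbb E_X\varphi(W'^\top X)\le40^l\phi. \tag{3.1}$$
For the third, a Gaussian integral gives $\mathbb E_H\varphi(y+H^\top X)\le\varphi(y/2)$ when $|X|\le K\sqrt n$. By Lemma 3.1, the relevant mean is therefore at most $\Phi(W/2)+q^{2n}\le4^l\phi$.

Next suppose $\Phi(W)>q^{2n}$, and let $y$ attain $\Phi(W)$. Let $\widetilde{\mathbb E}$ be the expectation for $X$ reweighted by $\varphi(W^\top X-y)\mathbf 1_{|X|\le K\sqrt n}$. Jensen's inequality gives
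$$\Phi(W')\ge(\Phi(W)-q^{2n})\exp\big(-2\pi\widetilde{\mathbb E}\langle W^\top X-y,H^\top X\rangle-\pi\widetilde{\mathbb E}|H^\top X|^2\big).$$
The first term in the exponent is linear in $H$, so it is nonnegative with probability at least $1/2$. The second is at least $-l$ with probability at least $0.9$.

Thus, with probability at least $0.1$, both (3.1) and $W'\in\mathcal W^+$ hold. The density of $H$ is at most $(C\sqrt n)^{nl}$, so the set of such $W'$ has volume at least $0.1(C\sqrt n)^{-nl}$.

On the other hand, fix $W'$ satisfying the last condition in (3.1). By independence of the rows,
$$\mathbb P(\|BW'\|_{\rm HS}^2\le nl)\le e^{\pi nl}(40^l\phi)^{n-k}.$$
Integrate over $W'\in\mathcal W^+$ and apply Markov's inequality. ∎

The following selection lemma plays the role of the almost orthogonal systems in [15], without a loss depending on the dimension.

**Lemma 3.4.** *Let $F$ be a $d$-dimensional Euclidean space, let $S\ge0$ be an integer, and let $\mathcal R\subset F$ consist of vectors of norm at least $\lambda_0>0$. There are an orthonormal basis $e_1,\dots,e_d$, an integer $0\le j\le d$, vectors $z_1,\dots,z_j\in\mathcal R$, and numbers $\lambda_1\le\dots\le\lambda_d$ in $\{2^s\lambda_0:0\le s\le S\}$, with $\lambda_i=2^S\lambda_0$ for $i>j$, such that $Q(z)=\sum_i\langle z,e_i\rangle^2/\lambda_i^2$ satisfies:*

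- *(a) $Q\ge3/4$ on $\mathcal R$;*
- *(b) $z_i\in\operatorname{span}(e_1,\dots,e_i)$, $Q(z_i)\le4$ and $|\langle z_i,e_i\rangle|\ge\lambda_i/2$ for $i\le j$.*

*Proof.* Proceed in stages $s=0,\dots,S$. Suppose $e_1,\dots,e_i$ have been chosen, and let $P$ project onto their orthogonal complement. Put
$$Q_s(z)=\sum_{a\le i}\frac{\langle z,e_a\rangle^2}{\lambda_a^2}+\frac{|Pz|^2}{(2^s\lambda_0)^2}.$$
While some $z\in\mathcal R$ has $Q_s(z)\le4$ and $|Pz|\ge2^{s-1}\lambda_0$, set $z_{i+1}=z$, $e_{i+1}=Pz/|Pz|$ and $\lambda_{i+1}=2^s\lambda_0$. This does not change $Q_s$. After the last stage, complete the basis arbitrarily. Then $Q=Q_S$ and $Q_s/4\le Q_{s+1}\le Q_s$, which gives (b).

For (a), take $z\in\mathcal R$ with $Q(z)\le4$, and let $s$ be the first stage with $Q_s(z)\le4$. Then $Q_s(z)\ge1$. At the end of that stage, the last term of $Q_s(z)$ is less than $1/4$. The other terms also occur in $Q(z)$. ∎

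## 4. Compressible vectors

We use an $\ell_1$ version of the decomposition in [16].

**Definition 4.1.** Given $\tau>0$, a unit vector $v\in\mathbb R^n$ is *compressible* if $\|v\|_1\le\tau^2\sqrt n$.

The next proposition is proved by random rounding, as in [15, 18].

**Proposition 4.2.** *There is $\tau\in(0,1)$ such that the following holds for $k\le\eta n$ and $1\le j\le n$. With probability at least $1-q^{(1-2\eta)jn}$, no $n\times j$ frame $V$ with compressible columns satisfies $\|BV\|_{\rm HS}\le\tau\sqrt{nj}$.*

*Proof.* Suppose $B$ is bounded and $V$ is such a frame. Round the entries of $V$ independently and without bias to adjacent points of $(\tau/\sqrt n)\mathbb Z$, obtaining $V'=\tau Z/\sqrt n$. Then
$$\|V'-V\|_{\rm HS}\le\tau\sqrt j,\qquad\mathbb E\sum|Z_{ab}|\le\tau nj,\qquad\mathbb E\|B(V'-V)\|_{\rm HS}^2\le K^2\tau^2nj/4.$$
Hence some outcome has $\sum|Z_{ab}|\le2\tau nj$ and $\|BV'\|_{\rm HS}\le2K\tau\sqrt{nj}$. The number of integer matrices with this $\ell_1$ bound is at most $\tau^{-2\tau nj}\big(\frac{1+\tau}{1-\tau}\big)^{nj}=e^{o_\tau(1)nj}$, where $o_\tau(1)\to0$ as $\tau\to0$.

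Fix a possible $V'$. Since it is within $\tau\sqrt j$ of a frame, it has $d\ge(1-4\tau^2)j$ singular values that are at least $1/2$. So $|V'^\top x|\ge|Px|/2$ for a projection $P$ of rank $d$.

For small $\tau$, the bound on $\|BV'\|_{\rm HS}$ forces all but $\tau n$ rows $x$ of $B$ to satisfy $|Px|\le\rho\sqrt d$. By Lemma 3.2, this has probability at most $e^{o_\tau(1)n}q^{d(1-\eta-\tau)n}$. Sum over $V'$, add $q^{2n^2}$, and take $\tau$ small. ∎

We fix this $\tau$ from now on.

**Lemma 4.3.** *There are $\gamma,c\in(0,1)$ with the following property. If a subspace $F\subset\mathbb R^n$ has dimension at most $cn$ and contains no compressible vector, then there is a set $I$ of size $\lceil\eta n\rceil$ such that $d_I(w)\ge\gamma|w|$ for all $w\in F$ with $|w|\le\gamma\sqrt n$.*

*Proof.* Put $a=\tau^2/4$ and $\gamma=a^2\sqrt\eta/4$. For a unit vector $v\in F$, the coordinates with $|v_i|\sqrt n\notin[a,1/a]$ contribute at most $2a\sqrt n$ to $\|v\|_1$. Thus at least $2a^2n$ coordinates have $|v_i|\sqrt n\in[a,1/a]$. By Chernoff's bound, a uniformly random $I$ contains at least $a^2\eta n$ of them, except with probability $e^{-a^2\eta n/4}$.

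For small $c$, one set $I$ therefore works for all points $v$ of a $\gamma$-net of the unit sphere of $F$. For these points, $d_I(sv)\ge2\gamma s$ when $0\le s\le a\sqrt n/2$. The Lipschitz property completes the proof. ∎

## 5. Incompressible vectors

**Definition 5.1.** An $n\times l$ matrix $W$ is *$(\gamma,\delta)$-nonresonant* if there is a set $I$ of size $\lceil\eta n\rceil$ such that
$$|\theta|+d_I(W\theta)\ge\min\{\gamma|W\theta|,\delta\sqrt n\}\qquad\text{for all }\theta\in\mathbb R^l.$$

This property is preserved by deleting columns, by right multiplication by an orthogonal matrix, and by multiplication by a scalar in $[0,1]$. The next proposition is proved in Appendix A.

**Proposition 5.2.** *There is $L\ge1$, depending on $\gamma$ but not on $\delta$, such that for every $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. If $k\le c_\delta n$, then with probability at least $1-e^{-c_\delta n^2}$ the matrix $B$ is bounded and*
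$$\Phi(W)\le L^l/\Delta(W)$$
*for every $(\gamma,\delta)$-nonresonant $n\times l$ matrix $W$ with $l\le k$, $BW=0$ and $\Delta(W)\le N$.*

It yields the small ball estimate that we need.

**Proposition 5.3.** *Let $k\le cn$ and $N^{-1/k}\le t\le c$. Let $U$ be an $n\times k$ frame, depending measurably on $B$, with $BU=0$. Then for every event $\mathcal G$,*
$$\mathbb E\big[\Phi(U/t)^k\mathbf 1_{\mathcal G}\big]\le(Ct)^{k^2}\big(\mathbb P(\mathcal G)+q^{\eta n}\big).$$

*Proof.* We choose $\delta\le\gamma/2$ below, and then take $c$ small. Let $\mathcal E_0$ be the event of Proposition 5.2.

Choose a maximal orthonormal system of compressible vectors in the range of $U$, and let $j_1$ be its size. Its orthogonal complement $F$ in that range has dimension $d=k-j_1$ and contains no compressible vector. Take $I$ from Lemma 4.3. Apply Lemma 3.4 with
$$\lambda_0=\gamma/\delta\ge2,\qquad\frac1{2t}<2^S\lambda_0\le\frac1t,\qquad\mathcal R=\{z\in F:|z|\ge\lambda_0,\ d_I(\delta\sqrt n\,z)\le\delta\sqrt n\}.$$
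Let $j_2$ be the number of selected vectors, and put $W=\frac12(\lambda_1e_1,\dots,\lambda_de_d)$.

If $|\theta|<\delta\sqrt n$, then $W\theta/(\delta\sqrt n)\notin\mathcal R$ by Lemma 3.4(a). So either $|W\theta|<\gamma\sqrt n$, where Lemma 4.3 applies, or $d_I(W\theta)>\delta\sqrt n$. Hence $W$ is $(\gamma,\delta)$-nonresonant. Moreover, $\Delta(W)\le t^{-k}\le N$.

On $\mathcal E_0$, apply Proposition 5.2 to the last $d-j_2$ columns of $W$. Together with Lemma 3.1, this gives
$$\Phi(U/t)\le(5Lt)^{k-j_1-j_2}. \tag{5.1}$$

We next claim that for small $\delta$,
$$\mathbb P(\mathcal E_0,\ j_2=j)\le q^{jn/\eta},\qquad j\ge1. \tag{5.2}$$
On this event, write $Z=(z_1,\dots,z_j)=W'R$, where $W'$ consists of the first $j$ columns of $W$. By Lemma 3.4(b), $R$ is triangular, $|R_{ii}|\ge1$, and the columns of $R$ have norm at most $4$. Hadamard's inequality gives $\Delta(R^{-1})=\Delta(R)/|\det R|\le17^{j/2}$. Proposition 5.2 for $W'$ and Lemma 3.1 then yield
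$$\Phi(Z)\le\phi:=(9L)^j/(\lambda_1\cdots\lambda_j).$$
Also $BZ=0$ and $|z_i|\le2\lambda_i$.

Fix $I$ and $\lambda_1,\dots,\lambda_j$. We apply Lemma 3.3 with $\mathcal W^+=\prod_{i\le j}\mathcal S(\lambda_i)$, where
$$\mathcal S(\lambda)=\{z\in\mathbb R^n:|z|\le3\lambda,\ d_I(\delta\sqrt n\,z)\le2\delta\sqrt n\}.$$
For $z\in\mathcal S(\lambda)$, with probability at least $3/4$ over $\bar\xi$, the vector $z_I$ is within distance $8$ of the lattice $(\bar\xi\delta\sqrt n)^{-1}\mathbb Z^I$. For fixed $\bar\xi$, the cubic cells centered at the relevant lattice points lie in a ball of radius $3\lambda+8+1/\delta\le8\lambda/\gamma$.

A ball of radius $s$ in dimension $m\le n$ has volume at most $C^n(s/\sqrt n)^m$. So there are at most $C^n(8\lambda\delta/\gamma)^{|I|}$ relevant lattice points. By Fubini's theorem,
$$\operatorname{vol}\mathcal S(\lambda)\le\Big(\frac{C\lambda}{\gamma\sqrt n}\Big)^n\delta^{\eta n}.$$
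Since $\lambda_i^k\le N\le q^{-n}$, Lemma 3.3 gives the probability bound $(CL\delta^\eta/(\gamma q))^{nj}$. There are at most $2^n(Cn)^j$ choices of $I$ and the $\lambda_i$. Neither $C$ nor $L$ depends on $\delta$, so (5.2) follows.

Let $j_*$ be the least $j\in\{0,\dots,k\}$ with $\Phi(U/t)\le(5Lt)^{k-j}$. By (5.1), the event $j_*\ge j\ge1$ implies that $\mathcal E_0$ fails, or $j_1\ge(1-\eta)j$, or $j_2\ge\eta j$. Proposition 4.2 and (5.2) give
$$\mathbb P(j_*\ge j)\le e^{-c_\delta n^2}+q^{(1-3\eta)jn}+2q^{jn}\le4q^{2\eta jn}t^{kj}.$$
Summing over the values of $j_*$ bounds the expectation by $(5Lt)^{k^2}\big(\mathbb P(\mathcal G)+4\sum_{j\ge1}q^{2\eta jn}\big)$. ∎

## 6. Proportional corank

The goal of this section is the following estimate.

**Proposition 6.1.** *There is $t_0>0$ such that for all $1\le k\le n$,*
$$\mathbb P(s_{n-k+1}(A)\le t_0\sqrt n)\le q^{kn-15\eta n^2}.$$

For $m\le n$, let $\nu$ be the law of $(\xi_1,\dots,\xi_m)$, and put $\omega=q^{m-10\eta n}$. An $m\times m$ matrix $M$ is *$\Lambda$-admissible* if $\|M\|\le\Lambda/\sqrt n$ and at most $4\eta n$ of its singular values are smaller than $K^{-1}\sqrt{\eta/n}$.

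The next proposition is proved in Appendix B. For earlier anticoncentration bounds for inner products on large product sets, see [1, 14].

**Proposition 6.2.** *For every $\beta\in(0,1)$ there is $\zeta>0$ such that the following holds for every $\Lambda$ and all $n\ge n_0(\beta,\Lambda)$. If $M$ is $\Lambda$-admissible, $S,T\subset\mathbb R^m$ are Borel, and $a\in\mathbb R$, then*
$$(\nu\times\nu)\{(x,y)\in S\times T:|x^\top My-a|\le\zeta\}\le\beta\nu(S)\nu(T)+3\omega.$$

It is essential that $\zeta$ does not depend on $\Lambda$.

**Lemma 6.3.** *There is $\varepsilon_0>0$ such that the following holds for every $\Lambda$ and all $n\ge n_0(\Lambda)$. Let $m+h=n$ with $m,h\ge1$, and let $M$ be $\Lambda$-admissible. Let $X_1,X_2,X_3$ be independent matrices of independent copies of $\xi$, of sizes $h\times m$, $m\times h$ and $h\times h$. Then*
$$\mathbb P(\|X_3-X_1MX_2\|_{\rm HS}\le\varepsilon_0n)\le q^{hn-13\eta n^2}.$$

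*Proof.* Let $3\beta=q^{1/\eta}$, and let $\Omega$ be the finite set of atoms of $\xi$ of mass at least $q\beta/2$. Take $\zeta$ from Proposition 6.2 with parameter $\beta/(|\Omega|+1)$. Define
$$w(x,y)=q^{-1}\mathbb Ee^{-\lambda(\xi-x^\top My)^2}.$$
The concentration function of a finite measure tends to the mass of its largest atom as the radius tends to zero. Apply this to the law of $\xi$, and to that law with the atoms in $\Omega$ removed. We can then choose $\lambda$, independently of $M$, so that $w\le1$ everywhere and $w\le\beta$ when $\operatorname{dist}(x^\top My,\Omega)>\zeta$.

For $g:\mathbb R^m\to[0,1]$, Proposition 6.2 applied to the level sets of $g$ gives
$$\iint\mathbf 1_S(x)g(y)w(x,y)\,d\nu\,d\nu\le2\beta\nu(S)\int g\,d\nu+3|\Omega|\omega.$$
Consequently,
$$\nu\Big\{x:\int g(y)w(x,y)\,d\nu(y)>3\beta\int g\,d\nu\Big\}\le C\omega\Big/\int g\,d\nu. \tag{6.1}$$

Let $x_1,\dots,x_h$ be the rows of $X_1$, and put $\theta_i=\int\prod_{a\le i}w(x_a,y)\,d\nu(y)$. This sequence is nonincreasing and $\theta_0=1$. With $\varepsilon_0^2=\eta\log(1/q)/\lambda$, Markov's inequality bounds the probability in the lemma by $q^{-\eta n^2}q^{h^2}\,\mathbb E\theta_h^h$. It remains to show that $\mathbb E\theta_h^h\le\omega^hq^{-2\eta n^2}$. We may assume $\omega<1$.

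Suppose $\theta_h\ge\theta\ge\omega$. Since $\omega\ge q^n$, at most $\eta n$ indices satisfy $\theta_i\le3\beta\theta_{i-1}$. At every other index, $\theta_{i-1}\ge\theta$ and $\theta_i>3\beta\theta_{i-1}$. By (6.1), this has conditional probability at most $C\omega/\theta$. Summing over the possible index sets gives
$$\mathbb P(\theta_h\ge\theta)\le C^n(\omega/\theta)^{h-\eta n}\le C^nq^{-\eta n^2}(\omega/\theta)^h.$$
Integrating against $h\theta^{h-1}d\theta$ over $[\omega,1]$ and adding $\omega^h$ proves the claim. ∎

*Proof of Proposition 6.1.* We may assume $k\ge4\eta n$. We construct a pseudoskeleton approximation in the sense of [5].

Put $g=\eta^{-3/2}$ and $G=13g^2$. Suppose $A$ is bounded and $s_{n-k+1}(A)\le t_0\sqrt n$. By the pigeonhole principle, there is $\sigma=G^it_0\sqrt n$, with an integer $0\le i\le1/\eta$, such that at most $\eta n$ singular values lie in $(\sigma,G\sigma]$. Let $d\ge k$ be the number of singular values that are at most $\sigma$. Let $A_0$ be obtained by replacing them with zero.

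We use the restricted invertibility theorem of [19]: if $U'$ is an $n\times d$ frame and $0<u<1$, then some $\lfloor u^2d\rfloor$ rows of $U'$ have Gram matrix at least $(1-u)^2(d/n)\mathrm{Id}$.

Let $U$ be a frame spanning the range of $A_0$, and let $U'$ span its orthogonal complement. Take $u=1-\eta/2$. We obtain $h=\lfloor u^2d\rfloor\ge d-\eta n-1$ rows. Let $I$ be the complementary set, of size $m=n-h$. Since $UU^\top+U'U'^\top=\mathrm{Id}$, we have $\|U_{I^c}\|^2\le1-\eta^3$, and hence $U_I^\top U_I\succeq\eta^3\mathrm{Id}$.

The matrix $P=U(U_I^\top U_I)^{-1}U_I^\top$ has norm at most $g$ and satisfies $A_0=P(A_0)_{I,\cdot}$. Therefore $\|A-PA_{I,\cdot}\|\le2g\sigma$. In the same way, $\|A-A_{\cdot,J}Q\|\le2g\sigma$ for some $J$ of size $m$ and some $Q$ with $\|Q\|\le g$. With $D=A_{I,J}$, it follows that
$$\|A_{\cdot,J}-PD\|\le2g\sigma,\qquad\|A_{I,\cdot}-DQ\|\le2g\sigma,\qquad\|A-PDQ\|\le4g^2\sigma.$$

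Let $M$ be the pseudoinverse of $D$ after its singular values that are at most $\sigma$ have been discarded. Then $\|M\|\le1/\sigma$, $\|DM\|\le1$, $\|MD\|\le1$ and $\|DMD-D\|\le\sigma$. Expanding the product gives
$$\|A-A_{\cdot,J}MA_{I,\cdot}\|\le G\sigma. \tag{6.2}$$
By (6.2) and the choice of $\sigma$, we have $\operatorname{rank}M\ge n-d-\eta n\ge m-2\eta n-1$. Since $A$ is bounded, at most $\eta n$ singular values of $D$ exceed $K\sqrt{n/\eta}$. So $M$ is $(1/t_0)$-admissible.

Choose $t_0$ with $G^{1+1/\eta}t_0\le\varepsilon_0$. Then (6.2) implies
$$\|A_{I^c,J^c}-A_{I^c,J}MA_{I,J^c}\|_{\rm HS}\le\varepsilon_0n.$$
For fixed $i,I,J$, the matrix $M$ depends only on $A_{I,J}$. Condition on this block and apply Lemma 6.3. There are at most $(1+1/\eta)4^n$ choices of $i,I,J$, and $h\ge k-\eta n-1$. Adding the probability that $A$ is not bounded completes the proof. ∎

## 7. Proof of main theorem

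We first transfer Proposition 5.3 to singular values, using the determinant weights of volume sampling [3].

**Proposition 7.1.** *If $k\le cn$ and $N^{-1/k}\le t\le c$, then the event $\mathcal E=\{s_{n-k+1}(A)\le tk/\sqrt n\}$ has probability at most $(Ct)^{k^2}$.*

*Proof.* For $J\subset[n]$ of size $k$, let $B^J=(A_{\cdot,J^c})^\top$. Choose an $n\times k$ frame $U$, measurably in $B^J$, with $B^JU=0$. Put
$$Y=U^\top A_{\cdot,J}/t,\qquad\alpha=\tau^4/4,\qquad C_1=12/\alpha.$$
Call $J$ *good* if $\det(\mathrm{Id}+YY^\top/k)\le C_1^k$.

*Step 1: the probability that $J$ is good.* Condition on $B^J$. Let $y_1,\dots,y_k$ be the columns of $Y$, and put $\Gamma_i=\mathrm{Id}+k^{-1}\sum_{a\le i}y_ay_a^\top$. Define positive integers $g_i$ by
$$2^{g_i-1}\le\frac{\det\Gamma_i}{\det\Gamma_{i-1}}=1+\frac{y_i^\top\Gamma_{i-1}^{-1}y_i}k<2^{g_i}.$$
If $J$ is good, then $\prod2^{g_i}\le(2C_1)^k$, and there are at most $(2C_1)^k$ such sequences.

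Fix one of them. Given earlier columns with $\det\Gamma_{i-1}\le C_1^k$, apply Markov's inequality and Lemma 3.1 with $R=(2^{g_i}\Gamma_{i-1})^{-1/2}$. The upper bound at step $i$ has conditional probability at most $e^{\pi k}(2^{g_i+1}C_1)^{k/2}\Phi(U/t)$. Multiplying gives
$$\mathbb P(J\text{ is good}\mid B^J)\le C^{k^2}\Phi(U/t)^k. \tag{7.1}$$

*Step 2: existence of good sets.* On $\mathcal E$, take an $n\times k$ frame $V$ with $\|AV\|\le tk/\sqrt n$. Since $YV_J=U^\top AV/t$, every invertible $V_J$ satisfies
$$\det(\mathrm{Id}+YY^\top/k)\le\frac{\det(V_JV_J^\top+\frac kn\mathrm{Id})}{\det(V_J)^2}.$$
The Cauchy–Binet formula gives $\sum_J\det(V_J)^2=1$. Expansion in principal minors gives
$$\sum_J\det\Big(V_JV_J^\top+\frac kn\mathrm{Id}\Big)=\sum_{i=0}^k\Big(\frac kn\Big)^i\binom{n-k+i}i\binom ki\le6^k.$$
Hence the sets that are not good have total weight $\sum\det(V_J)^2\le(6/C_1)^k\le\alpha^k/2$. In particular, a good set exists.

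Suppose also that the range of $V$ contains no compressible vector. Let $T$ index the rows of $V$ with squared norm at most $k/(\alpha n)$. Then $|T^c|\le\alpha n$. Every unit vector $v$ in the range therefore has $\|v_T\|_1\ge\tau^2\sqrt n/2$, and so $|v_T|^2\ge\alpha$. It follows that $\sum_{J\subset T}\det(V_J)^2\ge\alpha^k$. Each term is at most $(k/(\alpha n))^k$. The number of good sets is thus at least
$$\tfrac12\alpha^{2k}(n/k)^k\ge C^{-k}\tbinom nk.$$

*Step 3: conclusion.* For a matrix $D$, let $\mathcal C(D)$ be the event that $|Dv|\le\tau\sqrt n$ for some compressible $v$. Assume $t\le\tau$. On $\mathcal E\setminus\mathcal C(A)$, the second part of Step 2 applies. Averaging over $J$ and using (7.1) and Proposition 5.3 gives $\mathbb P(\mathcal E\setminus\mathcal C(A))\le(Ct)^{k^2}$.

Transposition preserves both $\mathcal E$ and the law of $A$. Moreover, $\mathcal C(A^\top)$ implies $\mathcal C(B^J)$ for every $J$. Propositions 4.2 and 5.3 now give
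$$\mathbb P(\mathcal E\cap\mathcal C(A))=\mathbb P(\mathcal E\cap\mathcal C(A^\top))\le\sum_J\mathbb P(J\text{ is good},\ \mathcal C(B^J))\le2\binom nkq^{\eta n}(Ct)^{k^2}.$$
For small $c$ we have $\binom nkq^{\eta n}\le1$. ∎

*Proof of Theorem 1.1.* We may assume $q_\xi+\varepsilon<1$. Choose $q$ and $\eta$ so that $q^{1-6\eta}\le q_\xi+\varepsilon$.

For $k\le cn$, enlarge $C$ so that Proposition 7.1 holds for all $t\ge N^{-1/k}$. For smaller $t$, monotonicity gives the bound $C^{k^2}N^{-k}$. This is at most $q^{(1-6\eta)kn}$ when $k\le c'n$, for a small constant $0<c'\le c$.

For $k>c'n$, apply Proposition 6.1 with $\eta c'/15$ in place of $\eta$. If $t\le t_0$, the probability is at most $q^{(1-\eta)kn}$. If $t>t_0$, the assertion is trivial once $C\ge1/t_0$. ∎

*Proof of Corollary 1.3.* The upper bound follows from Theorem 1.1. In view of Remark 1.2, it remains to show that the lower limit is at least $-x$.

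Fix $\varepsilon\in(0,1)$, put $h=k+\lfloor\varepsilon k\rfloor$, and let $0<u<1$. Condition on the last $n-h-1$ columns, and take an $(h+1)$-dimensional subspace $E$ orthogonal to them. Partition $E$ into at most $(C/u)^h$ cones whose spherical sections have diameter at most $u$.

By Hölder's inequality, with probability at least $(cu)^{h^2}$ the first $h+1$ columns have norm at most $K\sqrt n$ and their projections onto $E$ lie in one cone. In that case $A$ is within Hilbert–Schmidt distance $Ku\sqrt{n(h+1)}$ of a matrix of rank at most $n-h$. Hence
$$s_{n-k+1}(A)^2\le K^2u^2n\,\frac{h+1}{h-k+1}\le\frac{3K^2u^2n}\varepsilon.$$
Take $u=\sqrt{\varepsilon/3}\,e^{-xn/k}k/(Kn)$. Since $k^2\log(n/k)=o(kn)$, the lower limit is at least $-(1+\varepsilon)^2x$. Let $\varepsilon\to0$. ∎

## Appendix A. Inversion of randomness

We prove Proposition 5.2. For a function $f$ on $\mathbb R^l$, put $T_wf(x)=\mathbb Ef(x-\xi w)$. These operators commute with convolutions and contract every $L^r$ norm.

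**Lemma A.1.** *Let $\beta\in(0,1)$ and $C_\beta=6\beta^{-3/2}$. If $E,P\subset\mathbb R^l$ have finite volume and $\operatorname{vol}P\ge(C_\beta/\sqrt l)^l\operatorname{vol}E$, then*
$$\int_P\operatorname{vol}(E\cap(E+w))\,dw\le\beta\operatorname{vol}P\operatorname{vol}E.$$

*Proof.* By the Riesz rearrangement inequality [10, Theorem 3.7], the integral does not decrease when $E$ and $P$ are replaced by centered balls of the same volumes. Their radii $R$ and $R'$ satisfy $R'\ge C_\beta R/\sqrt l$.

Outside a fraction $\beta/2$ of $P$, we have $|w|\ge\beta R'/2$. For such $w$, the intersection consists of two caps. Its relative volume is $\mathbb P(|x_1|\ge|w|/2)$, where $x$ is uniform in $E$. By Chebyshev's inequality, this is at most $4R^2/(l|w|^2)\le\beta/2$. ∎

**Lemma A.2.** *Let $r\ge4$ be an integer with $q^{\eta r-1}\le1/2$. There is $C_r$ with the following property. Let $a\in\{1,2\}$ and $V>0$, and let $f\ge0$ satisfy $V^{1/r-1/a}\|f\|_a<\|f\|_r<\infty$. Then*
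$$\operatorname{vol}\{w:\|T_wf\|_r>q^{1-\eta}\|f\|_r\}\le(C_r/\sqrt l)^lV.$$

*Proof.* Normalize $\|f\|_r=1$, and choose $\beta$ with $(4\beta)^{1/r}<q^{r-1}$. Put $E_y=\{f>y\}$ and
$$\Psi(w)=\int\min\{f(x),f(x-w)\}^r\,dx=\int_0^\infty ry^{r-1}\operatorname{vol}(E_y\cap(E_y+w))\,dy.$$
Let $y_0=\beta V^{-1/r}$. The levels $y\le y_0$ contribute at most $y_0^{r-a}\|f\|_a^a\le\beta$. For $y>y_0$, we have $\operatorname{vol}E_y\le\beta^{-r}V$. By Lemma A.1, the average of $\Psi$ is at most $2\beta$ over every set of finite volume at least $(C_\beta/\sqrt l)^l\beta^{-r}V$.

Now write
$$\|T_wf\|_r^r=\mathbb E\int\prod_{i=1}^rf(x-\xi_iw)\,dx.$$
The integral is at most $1$. By Lemma 3.2, the probability that all $\xi_i$ lie within $\rho$ of $\xi_1$ is at most $q^{r-1}$. Otherwise some $s=\xi_i-\xi_1$ has $|s|>\rho$. Hölder's inequality and then Cauchy–Schwarz bound the integral by
$$\|f\,f(\cdot-sw)\|_{r/2}\le(2\Psi(sw))^{1/r}.$$

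Set $C_r=C_\beta\beta^{-r}/\rho$, and let $P$ be any set of volume $(C_r/\sqrt l)^lV$. By Jensen's inequality, the average of $\|T_wf\|_r^r$ over $P$ is at most $q^{r-1}+(4\beta)^{1/r}<q^{(1-\eta)r}$. So $P$ cannot be contained in the set in the lemma. ∎

**Lemma A.3.** *There is $L_1\ge1$, depending on $\gamma$ but not on $\delta$, such that for every $\delta\in(0,1)$ there is $c'_\delta>0$ with the following property. Let $1\le l\le c'_\delta n$. Let $D$ be an $l\times l$ diagonal matrix with diagonal entries at least $1$ and determinant $\Delta\le N$. Let $\mathcal Z(D)$ be the set of $(\gamma/2,\delta/2)$-nonresonant $n\times l$ matrices $W$ such that*
$$\|WD^{-1}\|\le3,\qquad|D\theta|\le2(|\theta|+|W\theta|)\ \text{ for all }\theta,\qquad\Phi(W)\ge L_1^l/\Delta.$$
*Then $\operatorname{vol}\mathcal Z(D)\le n^{-nl/2}\Delta^ne^{-c'_\delta n^2}$.*

*Proof.* Fix the set $I$ in Definition 5.1, at the cost of a factor $2^n$. Let the rows $w_i$ of $W$ be independent with density $n^{l/2}\Delta^{-1}\varphi(\sqrt nD^{-1}w)$. On $\mathcal Z(D)$, their joint density is at least $n^{nl/2}\Delta^{-n}e^{-9\pi nl}$. It therefore suffices to bound the probability of $\mathcal Z(D)$, with this $I$, by $e^{-c''n^2}$ for some $c''>0$ depending on $\delta$. Write $T_J=\prod_{i\in J}T_{w_i}$.

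The parameter $b>0$ will be chosen small in terms of $\delta$. Take $r$ as in Lemma A.2, also satisfying $q^{-1/r}\le e^b$, and put $V=e^{-bn}\Delta$. We claim that for fixed $J\subset[n]$, $a\in\{1,2\}$ and nonnegative $f\in L^a\cap L^r$,
$$\|T_Jf\|_r\le\max\big\{q^{(1-\eta)(|J|-\eta n/2)}\|f\|_r,\ e^{2bn}\Delta^{-1/a}\|f\|_a\big\}, \tag{A.1}$$
except with probability $2^ne^{-b\eta n^2/4}$.

To see this, expose the rows one at a time. Call a step exceptional if the current function satisfies the hypothesis of Lemma A.2 but its $L^r$ norm does not drop by the factor $q^{1-\eta}$. For small $l/n$, each step is exceptional with conditional probability at most
$$(C_r^2n/l)^{l/2}e^{-bn}\le e^{-bn/2}.$$
Outside an event of the stated probability, there are at most $\eta n/2$ exceptional steps. If the hypothesis holds at every step, we get the first bound in (A.1). If it fails at some step, we get the second, because $V^{1/r-1/a}\le e^{2bn}\Delta^{-1/a}$.

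Split $[n]\setminus I=J_1\sqcup J_2$ with $|J_2|=\lceil\eta n\rceil$. We use the three blocks in turn.

*First block.* Let $f_1=T_{J_1}\varphi$. Apply (A.1) with $a=1$. Since $(1-\eta)(|J_1|-\eta n/2)\ge(1-5\eta)n$, we obtain
$$\|f_1\|_r\le e^{2bn}/\Delta,\qquad\|f_1\|_2^2\le\|f_1\|_r\|f_1\|_{r/(r-1)}\le e^{2bn}/\Delta.$$

*Second block.* Let $f_2=\varphi*T_If_1$. For $W\in\mathcal Z(D)$, the definitions give
$$6\big(|\theta|+d_I(W\theta)\big)\ge\min\{\gamma|D\theta|,\delta\sqrt n\}.$$
By (2.1), there is $c_1=c_1(\xi)>0$ such that
$$|\widehat f_2(\theta)|\le|\widehat f_1(\theta)|\exp\big(-c_1\min\{\gamma^2|D\theta|^2,\delta^2n\}\big).$$
The frequencies with $\gamma|D\theta|\le\delta\sqrt n$ contribute to $f_2$ a function bounded by $L_0^l/\Delta$, where $L_0=\sqrt{\pi/c_1}/\gamma$. By Plancherel's theorem, the other frequencies contribute a function of $L^2$ norm at most $e^{-c_1\delta^2n}\|f_1\|_2$. Hence $u=(f_2-L_0^l/\Delta)_+$ satisfies
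$$\|u\|_r\le e^{2bn}/\Delta,\qquad\|u\|_2\le e^{(b-c_1\delta^2)n}\Delta^{-1/2}.$$

*Third block.* The function $u$ does not depend on the rows in $J_2$. We may therefore apply (A.1) to it conditionally, with $a=2$. Choose $b$ so that $3b\le c_1\delta^2$ and $e^{2b}q^{(1-\eta)\eta/2}\le1$. Then $\|T_{J_2}u\|_r\le1/\Delta$.

Since $\varphi*\varphi*\varphi\ge3^{-l/2}\varphi$, Hölder's inequality gives
$$3^{-l/2}\Phi(W)\le\|\varphi*T_{J_2}f_2\|_\infty\le L_0^l/\Delta+\|T_{J_2}u\|_r\le(L_0^l+1)/\Delta.$$
With $L_1=2(L_0+1)$, this contradicts $W\in\mathcal Z(D)$. So membership in $\mathcal Z(D)$ forces one of the two applications of (A.1) to fail. ∎

*Proof of Proposition 5.2.* Put $L=4eL_1$, and suppose some $W$ violates the conclusion. The function $s\mapsto\Phi(sW)\Delta(sW)$ is continuous and equals $1$ at $s=0$. After shrinking $W$, we may assume $\Phi(W)=L^l/\Delta(W)$. After a rotation, we may also assume that $W^\top W$ is diagonal.

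Round the diagonal entries of $(\mathrm{Id}+W^\top W)^{1/2}$ down to powers of two, obtaining $D$. Then $\det D\le\Delta(W)\le2^l\det D$.

Let $\|H\|\le1/2$ and $W'=W+H$. Since $d_I$ is $1$-Lipschitz,
$$\min\{\gamma|W'\theta|,\delta\sqrt n\}\le\tfrac32|\theta|+d_I(W\theta)\le2\big(|\theta|+d_I(W'\theta)\big).$$
So $W'$ is $(\gamma/2,\delta/2)$-nonresonant. Also $\|W'D^{-1}\|\le3$ and $|D\theta|\le2(|\theta|+|W'\theta|)$. Finally, $\Phi(W)\ge q^n\ge2q^{2n}$, and so
$$e^{-l}(\Phi(W)-q^{2n})\ge L_1^l/\det D.$$

Thus Lemma 3.3 applies with $\mathcal W^+=\mathcal Z(D)$ and $\phi=L^l/\det D$. By Lemma A.3, for each $l$ and $D$ the probability that $B$ is bounded and such a $W$ exists is at most
$$(CL)^{nl}(\det D)^ke^{-c'_\delta n^2}\le(CL/q)^{nk}e^{-c'_\delta n^2}.$$
There are at most $k(Cn)^k$ choices of $l$ and $D$. Taking $k/n$ small and adding $q^{2n^2}$ completes the proof. ∎

## Appendix B. Inner products on large product sets

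We prove Proposition 6.2 by passing to subsets on which inner products are asymptotically Gaussian.

A random vector $x\in\mathbb R^n$ is *$\kappa$-tame* if
$$\mathbb Ee^{\langle u,x\rangle}\le\exp(n^{1/4}+\kappa|u|^2)\qquad\text{for all }u.$$
Put $\psi_j(x)=n^{-j/4}x^{\otimes j}$. The vector $x$ is *$J$-regular* if
$$\big|\mathbb E[\mathbf 1_T(x)(\psi_j(x)-\mathbb E\psi_j(x))]\big|\le1/J$$
for all $j\le J$ and all Borel sets $T$. A sequence of vectors indexed by $n$ is *regular* if it is $J_n$-regular for some $J_n\to\infty$. Linear maps of bounded norm preserve regularity of a sequence, and preserve tameness after a change in $\kappa$.

**Lemma B.1.** *Let $x,y$ be independent and $\kappa$-tame, and put $R=\langle x,y\rangle/\sqrt n$. For each fixed $s$, we have $\mathbb Ee^{sR}\le\exp(2\kappa^2s^2+o(1))$, uniformly in the laws of $x$ and $y$.*

*Proof.* Let $\bar x$ and $\bar y$ be sums of $p=\lceil n^{1/3}\rceil$ independent copies of $x$ and $y$. Two applications of Jensen's inequality, followed by tameness of $x$, give
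$$(\mathbb Ee^{sR})^{p^2}\le\mathbb Ee^{s\langle\bar x,\bar y\rangle/\sqrt n}\le e^{pn^{1/4}}\mathbb Ee^{a|\bar y|^2},\qquad a=p\kappa s^2/n.$$
Write $e^{a|\bar y|^2}=\mathbb E_ge^{\sqrt{2a}\langle g,\bar y\rangle}$ for a standard Gaussian vector $g$, and use tameness of $y$. The right side is at most $e^{2pn^{1/4}}(1-4p^2\kappa^2s^2/n)^{-n/2}$. Take $p^2$-th roots. ∎

In particular, every moment of $R$ is bounded. If $x'$ is an independent copy of a tame vector $x$, then for every real function $u$,
$$|\mathbb E[u(x)\psi_j(x)]|^2=\mathbb E\big[u(x)u(x')(\langle x,x'\rangle/\sqrt n)^j\big]\le C_{j,\kappa}\|u\|_2^2. \tag{B.1}$$

**Lemma B.2.** *Let $x,y$ be regular sequences of $\kappa$-tame vectors, with independent copies $x_a,y_b$. Every subsequence has a further subsequence along which the variables $R_{ab}=\langle x_a,y_b\rangle/\sqrt n$ converge jointly to i.i.d. Gaussian variables of variance $\lim n^{-1}\operatorname{tr}(\operatorname{Cov}x\operatorname{Cov}y)$.*

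*Proof.* Use regularity on the level sets of a truncation of $u$, and use (B.1) on the remainder. This gives
$$\big|\mathbb E[u(x)\psi_j(x)]-\mathbb Eu(x)\,\mathbb E\psi_j(x)\big|=o(1)\|u\|_4,$$
and the same holds for $y$. Since $R^j=\langle\psi_j(x),\psi_j(y)\rangle$, it follows that
$$\mathbb E[u(x)v(y)R^j]=\mathbb Eu\,\mathbb Ev\,\mathbb ER^j+o(1)\|u\|_4\|v\|_4.$$
In a fixed monomial in the $R_{ab}$, remove one pair $(a,b)$ at a time by conditioning on all vectors other than $x_a$ and $y_b$. Hölder's inequality and Lemma B.1 control the errors. We obtain
$$\mathbb E\prod R_{ab}^{j_{ab}}=\prod\mathbb ER^{j_{ab}}+o(1). \tag{B.2}$$

For a partition $\pi$ of $[i]$, put $\mu(\pi)=(-1)^{|\pi|-1}(|\pi|-1)!$, and let $\pi(s)$ be the block containing $s$. The $i$-th cumulant tensor of $x$ is
$$\mathsf K_i(x)=\sum_\pi\mu(\pi)\,\mathbb E\bigotimes_{s=1}^ix_{\pi(s)},$$
with one independent copy of $x$ for each block. By (B.2),
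$$n^{-i/2}\langle\mathsf K_i(x),\mathsf K_i(y)\rangle=\sum_{\pi,\pi'}\mu(\pi)\mu(\pi')\prod_{Q\in\pi\wedge\pi'}\mathbb ER^{|Q|}+o(1)=\operatorname{cum}_i(R)+o(1). \tag{B.3}$$
For the last equality, expand the product as $\sum_{\sigma\le\pi\wedge\pi'}\prod_{Q\in\sigma}\operatorname{cum}_{|Q|}(R)$. Then use that $\sum_{\pi\ge\sigma}\mu(\pi)$ is $1$ if $\sigma$ has one block and $0$ otherwise.

Pass to a subsequence along which the normalized inner products for the pairs $(x,x')$, $(y,y')$ and $(x,y)$ converge, together with all their moments. Let $R_*$ be the first limit. By (B.3) for $(x,x')$, every cumulant of $R_*$ is nonnegative. By Lemma B.1, $R_*$ is subgaussian. Therefore, for each $i$ and all $j$,
$$\frac{j^{(i-1)j}}{(i!)^j}\operatorname{cum}_i(R_*)^j\le\frac{(ij)!}{(i!)^jj!}\operatorname{cum}_i(R_*)^j\le\mathbb ER_*^{ij}\le(C_{i,\kappa}\,j)^{ij/2}.$$
Letting $j\to\infty$ shows that $\operatorname{cum}_i(R_*)=0$ for $i\ge3$. Thus $|\mathsf K_i(x)|^2=o(n^{i/2})$ for $i\ge3$, and likewise for $y$.

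Cauchy–Schwarz in (B.3) now shows that $\operatorname{cum}_i(R)\to0$ for $i\ge3$. The case $i=2$ identifies the variance, and (B.2) gives independence in the limit. ∎

We regard $\mathbb R^m$ as a subspace of $\mathbb R^n$. The next lemma combines an exponential tilt, in the spirit of [4], with a standard energy increment argument.

**Lemma B.3.** *There are $\kappa$ and $J_n\to\infty$ with the following property. Every Borel set $S\subset\{x\in\mathbb R^m:|x|\le K\sqrt n\}$ with $\nu(S)>0$ contains a set $S'$ with $\nu(S')\ge q^{\eta n}\nu(S)$ such that a translate of $x\sim\nu(\cdot\mid S')$ is $\kappa$-tame and $J_n$-regular.*

*Proof.* Let $F(u)=\log\int e^{\langle u,x\rangle}\,d\nu(x\mid S)$, and let $h$ maximize $F(u)-\kappa|u|^2$. Then $|h|\le K\sqrt n/\kappa$, so $|\langle h,x\rangle|\le K^2n/\kappa$ on $S$.

Let $\nu_h$ be the tilt of $\nu(\cdot\mid S)$ by $e^{\langle h,x\rangle}$. For large $\kappa$, its density with respect to $\nu(\cdot\mid S)$ is at most $q^{-\eta n/2}$. With $z=2\kappa h$, maximality gives
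$$\int e^{\langle u,x-z\rangle}\,d\nu_h\le e^{\kappa|u|^2}\qquad\text{for all }u.$$
Some set $S_0\subset S$, on which $\langle h,x\rangle$ lies in an interval of length one, has $\nu_h(S_0)\ge1/n$. Then $\nu(\cdot\mid S_0)\le en\,\nu_h$. Consequently, on every subset $S'\subset S_0$ of relative measure at least $1/n$, the vector $x-z$ is $\kappa$-tame. Such a subset also satisfies $\nu(S')\ge n^{-2}q^{\eta n/2}\nu(S)\ge q^{\eta n}\nu(S)$.

Fix $J$, and define the energy of such a subset as $\sum_{j\le J}|\mathbb E[\psi_j(x-z)\mid S']|^2$. By (B.1), it is at most $C_J$. If $x-z$ is not $J$-regular on $S'$, a witnessing set splits $S'$ into two parts. By (B.1), both parts have relative measure at least $c_J>0$. By the variance decomposition, one of them has energy larger by at least $J^{-2}$. Pass to that part.

Starting from $S_0$, this procedure stops after at most $C_JJ^2$ steps, and the relative measure stays above $1/n$ when $n$ is large in terms of $J$. Finally, let $J=J_n$ tend to infinity slowly. ∎

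*Proof of Proposition 6.2.* Put $v_0=\eta^2\rho^4/(4K^2)$ and $\zeta=(\beta/2)^4\sqrt{v_0}/4$. Intersecting $S$ and $T$ with the ball of radius $K\sqrt n$ costs at most $2q^{2n}\le2\omega$. We may then assume $\nu(S)\nu(T)\ge\omega$. Suppose that for some fixed $\Lambda$ and infinitely many $n$, the conditional probability of $|x^\top My-a|\le\zeta$ on $S\times T$ exceeds $\beta$.

Repeatedly remove pieces given by Lemma B.3 from $S$ and from $T$, until each remainder has relative measure at most $q^{\eta n}$. On the product of some two pieces $S'$ and $T'$, the conditional probability is at least $\beta/2$. Moreover,
$$\nu(S')\nu(T')\ge q^{4\eta n}\omega=q^{m-6\eta n}.$$
Let $x$ and $y$ have the conditional laws on these pieces.

Let $d_1$ be the number of eigenvalues of the $m\times m$ matrix $\operatorname{Cov}x$ below $\rho^2/2$, and let $P$ be the corresponding projection. By Markov's inequality, $|P(x-\mathbb Ex)|\le\rho\sqrt{d_1}$ with probability at least $1/2$. Lemma 3.2 then gives $\nu(S')\le2q^{d_1}$. Define $d_2$ in the same way for $y$. It follows that $d_1+d_2\le m-5\eta n$.

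By admissibility, $(\operatorname{Cov}x)^{1/2}M(\operatorname{Cov}y)^{1/2}$ is bounded below by $(\rho^2/2K)\sqrt{\eta/n}$ on a subspace of dimension at least $m-d_1-d_2-4\eta n\ge\eta n$. Its squared Hilbert–Schmidt norm is therefore at least $v_0$.

Apply Lemma B.2 to the translates $x-z$ and $\sqrt nM(y-z')$ supplied by Lemma B.3. Along a subsequence,
$$(x_1-x_2)^\top M(y_1-y_2)=R_{11}-R_{12}-R_{21}+R_{22}$$
converges to a Gaussian variable of variance at least $4v_0$. Two applications of Cauchy–Schwarz now give
$$(\beta/2)^4\le\mathbb P\big(|x_i^\top My_j-a|\le\zeta\text{ for }i,j\in\{1,2\}\big)\le\mathbb P\big(|(x_1-x_2)^\top M(y_1-y_2)|\le4\zeta\big)\le\frac{2\zeta}{\sqrt{v_0}}+o(1).$$
This contradicts the choice of $\zeta$. ∎
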